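# Demand-Side Management from a Single Meter: Near-Optimal Learning with Softmax Price Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator wants the average consumption of $M$ electrical devices to follow a target, but it knows neither their dynamics nor their states. Each day it broadcasts one price vector. Every device plays the entropy-regularized best response of its own Markov decision process, and a meter reports the average consumption. Devices are independent and restart afresh each day.

For bounded consumption and any convex loss that is Lipschitz in the Euclidean norm, we give a protocol whose output after $K$ days has excess loss

$$\tilde O\big((1+\Gamma)K^{-3/2}+(MK)^{-1/2}\big)$$

with respect to every policy at relative entropy $\Gamma$ from a reference policy. The bound has no other dependence on the horizon or the state space. Accelerated stochastic methods give $K^{-1}$ in the first term. For bounded $\Gamma$ and a horizon allowed to grow with $K$, our rate is optimal up to logarithms among all randomized protocols that return a mixture of responses. In this regime, about $M^{1/3}$ days are necessary and sufficient to follow a feasible target with mean square error $O(1/M)$.

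## 1 Introduction

A grid supplied by wind and sun needs consumption that adapts to production. Water heaters and other thermal loads can provide this flexibility when many of them are coordinated. Their temperatures and usage patterns are private, however, and the operator may see only their total consumption.

Marin Moreno, Brégère, Gaillard and Oudjane [1] cast this coordination task as a convex mean field control problem. Their algorithm, MD-MFC, uses a known model and converges at rate $K^{-1/2}$. They ask for a version that learns from the population while preserving privacy. They also suggest that acceleration should give $K^{-2}$ for the squared tracking error, which for a feasible target means $K^{-1}$ for the error itself.

We study the two questions together. Every iterate of MD-MFC is the softmax response to a price. The algorithm can therefore be run on an actual fleet, with one broadcast and one meter reading per iteration. Each iteration then costs a day, and each reading carries the sampling noise of $M$ devices. How many days are needed?

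**Contributions.** Section 2 describes the model and discusses earlier work. Section 3 introduces a quasi-Newton protocol, QN-MFC, and proves the rate announced above (Theorem 3.3). The protocol learns the curvature of the fleet's response from noisy readings, and still attains the statistical term of $MK$ independent samples. Theorem 3.7 shows that both terms are necessary, up to logarithms, when $\Gamma$ is bounded and the horizon is unrestricted. Section 4 returns to water heaters.

| Method | Information used | Excess loss after $K$ rounds |
|---|---|---|
| MD-MFC [1] | exact model | $K^{-1/2}$ |
| Stochastic primal-dual methods [5, 6] | noisy meter | $K^{-1}+(MK)^{-1/2}$ |
| Matrix games [7] | exact products with a payoff matrix | $K^{-3/2}$ |
| QN-MFC | noisy meter | $K^{-3/2}+(MK)^{-1/2}$ |

*Table 1: Dependence on $K$ and $M$ for Lipschitz losses, without logarithms.*

We count days rather than arithmetic operations, and we evaluate only the final policy. The constants are large, and we make no claim of practical efficiency.

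## 2 Setting and model

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_A^2=w^\top Aw$. The letter $C$ denotes absolute constants.

### 2.1 Controlled dynamics of one device

A device has a measurable state space $\mathcal X$, a finite action space $\mathcal A$ and a horizon $N$. Under a policy $\pi$, it evolves by

$$x_1\sim\rho_1,\qquad a_n\sim\pi_n(\cdot|x_n),\qquad x_{n+1}\sim p_{n+1}(\cdot|x_n,a_n).$$

Its *profile* is $Y=\sum_{n=1}^N\varphi_n(x_n,a_n)\in\mathbb R^d$, with bounded measurable $\varphi_n$. We assume that $Y$ always belongs to a known compact convex set $\mathcal Y$ of diameter at most $1$. Put $y(\pi)=\mathbb E^\pi Y$. As in [1], policies are compared through

$$\Gamma(\pi,\pi')=\sum_{n=1}^N\mathbb E^\pi\log\frac{\pi_n(a_n|x_n)}{\pi'_n(a_n|x_n)}\ \ge 0.$$

Fix a reference policy $\pi^0$ with positive probabilities.

**Definition 2.1 (Response to a price).** For $\theta\in\mathbb R^d$, set $V_{N+1}=0$ and

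$$Q_n(x,a)=\langle\theta,\varphi_n(x,a)\rangle+\int V_{n+1}\,dp_{n+1}(\cdot|x,a),\qquad V_n(x)=\log\sum_a\pi^0_n(a|x)e^{Q_n(x,a)}.$$

The response to $\theta$ is $\pi^\theta_n=\pi^0_ne^{Q_n-V_n}$. The soft value is $g(\theta)=\mathbb EV_1(x_1)$.

Thus $\theta$ is a payment per unit consumed. Each device computes its response locally, from its own model.

### 2.2 Optimisation problem

The aggregator knows $M$, $\mathcal Y$ and a convex $1$-Lipschitz loss $f:\mathcal Y\to\mathbb R$. It wants to minimize $f(y(\pi))$.

**Definition 2.2 (Price protocol).** On each day $k\le K$, the aggregator broadcasts a price $\theta^k$, chosen from past readings and possibly at random. Then $M$ new independent trajectories are run under $\pi^{\theta^k}$. The aggregator sees only their average profile $\hat y(\theta^k)$, called a *reading*. At the end it returns a probability vector on the broadcast prices. This defines a mixed policy $\hat\pi$, under which each device draws one of these prices and responds to it.

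The main example is *tracking*. Here $d=N$ and $Y=N^{-1/2}(m_1,\dots,m_N)$, where $m_n\in[0,1]$ is the consumption at time $n$. The set $\mathcal Y$ is the corresponding cube, and $f(y)=\|y-\gamma\|$ is the root mean square distance to a target $\gamma$. The mean field objective of [1] is $Nf^2$. The target is *feasible* if $\gamma=y(\pi)$ for some $\pi$.

### 2.3 Literature discussion

**Load control and mean field learning.** Coordination by repeated broadcasts is classical in vehicle charging [2], and relative entropy penalties for load control are studied in [3]. An online extension of [1] estimates the dynamics from observations of individual devices [4]. For the feedback of Definition 2.2, the best earlier dimension-free guarantee we know comes from stochastic saddle point methods [5, 6], applied with the divergence $\Gamma$.

**Matrix games.** The closest work is by Karmarkar, O'Carroll and Sidford [7]; see also [8]. They solve ball-simplex games with $\tilde O(\epsilon^{-2/3})$ exact matrix-vector products, which matches the lower bounds of [9, 10]. The exponent $3/2$ comes from this line of work. We adapt three ideas of [7]: regularizing at all dyadic time scales, decomposing the change of curvature along these scales, and charging failed steps to a learned matrix.

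Their methods use the payoff of every pure strategy and solve subproblems to high accuracy. A meter allows neither. Its error stays of order $M^{-1/2}$, which can exceed the desired accuracy by a factor $\sqrt K$. Our main new ingredient is a solver that works at this noise level, with a preconditioner that is tested only in the directions it uses.

**Other tools.** We use proximal extragradient steps [11], Hessian stability on balls [12] and the damping idea of [13]. Learned preconditioners in accelerated methods appear in [14], with dimension-dependent rates. Our potential is the S-divergence [15], used in the spirit of [16]. Increasing a regularization geometrically to make a noisy gradient small is an idea of [17]. The moment identities in Proposition 3.1(b) appear in [18]. The lower bound uses Gaussian conditioning and rank testing, as in [10, 19, 20].

## 3 Main results: algorithm and optimality

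### 3.1 Building a new algorithm

Write $H=\nabla^2g$. Let $Z=\sum_n\nabla_\theta\log\pi^\theta_n(a_n|x_n)$ be the score of a trajectory drawn under $\pi^\theta$.

**Proposition 3.1.** *The function $g$ is smooth and convex, and:*

(a) $\Gamma(\pi,\pi^\theta)=\Gamma(\pi,\pi^0)+g(\theta)-\langle\theta,y(\pi)\rangle$ *for every policy $\pi$;*

(b) $\nabla g(\theta)=y(\pi^\theta)$, $\ H(\theta)=\mathbb E[ZZ^\top]$ *and* $\nabla^3g(\theta)=\mathbb E[Z^{\otimes3}]$;

(c) $\operatorname{tr}H(\theta)\le1/2$, *and* $\mathbb P(\|Z\|\ge2j)\le2^{-j}$ *for all integers $j\ge1$.*

By (a), a step of MD-MFC of size $\tau$ for tracking sends $\pi^\theta$ to the response to $\theta-2N\tau(y(\pi^\theta)-\gamma)$. This is why it can be run through prices.

Define $\Delta(\theta,\theta')=g(\theta)-g(\theta')-\langle\nabla g(\theta'),\theta-\theta'\rangle$, which equals $\Gamma(\pi^{\theta'},\pi^\theta)$ by (a). The next result says that the curvature cannot change much unless this divergence is large.

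**Proposition 3.2.** *Let $T=2^L$ with $L\ge10$, and let $\beta\ge1/T$. Put $A=H+\beta I$ and $B=A^{1/2}$. Then:*

(a) $A(\theta')\preceq e^{20L\|\theta-\theta'\|}A(\theta)$;

(b) $\|B(\theta)-\sqrt\beta I\|_F^2\le1/2$;

(c) $\|B(\theta)-B(\theta')\|_F^2\le CL^3\big(\Delta(\theta,\theta')+1/T\big)$ *whenever $\|\theta-\theta'\|\le T^{3/2}$.*

Both propositions are proved in Appendix A.

**Parameters.** A *run* depends on a number of steps $T=2^L$ with $L\ge10$, a guess $D\ge1$ for the relative entropy, and a noise level $\sigma$. Let $\kappa=2000$ and $\varepsilon=(6\kappa)^{-2}$. Let $\ell$ be the least integer with $(1+\varepsilon)^\ell\ge6\cdot10^4\kappa T$, so that $L\le\ell\le CL$. Set

$$r=\min\Big\{\frac1{320\ell L},\frac D{2\ell T\sigma}\Big\},\quad\lambda=\frac{64D}{Tr^2},\quad\lambda_j=2^j\lambda,\quad\eta=\frac{r\sqrt T}8,\quad q=\frac1{2L+2}.$$

These choices give

$$\lambda\eta^2=D,\qquad\lambda\ge1/T,\qquad\lambda r\ge\max\{128\ell\sigma,\,64/T\}.\tag{1}$$

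**Outer loop.** The state is a pair $S=(\theta,v)$, made of a price and a velocity in the unit ball. Let $\Pi$ be the projection on this ball, and let $f^*(u)=\max_{\omega\in\mathcal Y}\{\langle u,\omega\rangle-f(\omega)\}$.

Given $S$, put $z=\theta-\eta v$. A pair $(\vartheta,\omega)$ is *admissible* if $\omega\in\partial f^*((\theta-\vartheta)/\eta)$. Its residual at level $j$ is

$$R_j(\vartheta,\omega)=\nabla g(\vartheta)-\omega+\lambda_j(\vartheta-z).$$

The equation $R_0=0$ describes an implicit mirror step with momentum. We write $\hat R_j$ when $\nabla g(\vartheta)$ is replaced by a new reading $\hat y(\vartheta)$.

> **Algorithm 1 (One run).** Set $P_j=\lambda_jI$ for $0\le j<L$ and call $\mathrm{Run}_L(0,0)$.
>
> $\mathrm{Run}_l(S)$: let $S'=\mathrm{Step}(S)$ if $l=0$, and $S'=\mathrm{Run}_{l-1}(\mathrm{Run}_{l-1}(S))$ otherwise. Return $qS+(1-q)S'$.
>
> $\mathrm{Step}(\theta,v)$:
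> 1. Set $j=L$ and $\vartheta=z$, and pick $\omega\in\partial f^*(v)$.
> 2. While $j>0$ and $\|\vartheta-z\|\le r$: decrease $j$ by one, then replace $(\vartheta,\omega)$ by $\mathrm{Solve}_j(\vartheta,\omega)$.
> 3. Set $c=2^{-j}$ and $u=(\theta-\vartheta)/\eta$. Take a new reading $\hat y=\hat y(\vartheta)$.
> 4. Return $\big(\theta-c\eta u,\ \Pi(v+\frac{c\eta}D(\hat y-\omega))\big)$.

**Inner loop.** The matrix $P_j$ is a guess for $H+\lambda_jI$. It is kept from one step to the next, with its spectrum in $I_j=[\lambda_j/4,\,2T\lambda_j]$. At level $j$ we write

$$\tilde P=3\kappa P_j,\qquad\tau_i=10^4(1+\varepsilon)^{-i}/\lambda_j,\qquad W_i=(I+\tau_i\tilde P)^{-1}.$$

> **Algorithm 2.**
>
> $\mathrm{Solve}_j(\vartheta^0,\omega^0)$: measure $\hat R^0=\hat R_j(\vartheta^0,\omega^0)$. For $i=1,\dots,\ell$:
> 1. Find an admissible $(\vartheta^i,\omega^i)$ with $\vartheta^i-\vartheta^{i-1}=-\tau_iW_iR'$, where $R'=\hat R^{i-1}+\omega^{i-1}-\omega^i$.
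> 2. Measure $\hat R^i=\hat R_j(\vartheta^i,\omega^i)$.
> 3. Call $\mathrm{Test}(\vartheta^i-\vartheta^{i-1})$ and $\mathrm{Test}(W_i(\hat R^i-R'))$. As soon as a test makes a repair, restart $\mathrm{Solve}_j$ from $(\vartheta^0,\omega^0)$.
>
> Return $(\vartheta^\ell,\omega^\ell)$.
>
> $\mathrm{Test}(w)$: pass if $w=0$. Otherwise put $s=rw/\|w\|$, $\ b=\hat y(z+s)-\hat y(z)+\lambda_js$ and $\alpha=\langle s,b\rangle$. Stop the run if $\alpha\le0$.
> - If $\alpha>\kappa\|s\|_{P_j}^2$, repair by adding $bb^\top/\alpha$ to $P_j$.
> - If $\alpha<\|s\|_{P_j}^2/\kappa$, repair by adding $ss^\top/\alpha$ to $P_j^{-1}$.
> - In all other cases, pass.
>
> A repair ends by clipping the eigenvalues of $P_j$ to $I_j$.

Line 1 needs no reading. It is the optimality condition of the strongly convex problem

$$\min_s\ \langle\hat R^{i-1}+\omega^{i-1},s\rangle+\tfrac12\|s\|^2_{\tilde P+I/\tau_i}+\eta f^*\big((\theta-\vartheta^{i-1}-s)/\eta\big).$$

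**The protocol QN-MFC.** Index the quantities of the $t$-th step of a run by $t$, and put $\Omega_t=\sum_{i\le t}c_i$. After step $t$, the run offers a *candidate*: the mixture of the responses to $\vartheta_1,\dots,\vartheta_t$ with weights $c_i/\Omega_t$. Its *score* is

$$U_t=f(\tilde y_t)+\frac{\sigma\sqrt T}{\Omega_t},\qquad\text{where }\ \tilde y_t=\frac1{\Omega_t}\sum_{i\le t}c_i\hat y_i.$$

Given $K$ and $\delta$, set $\sigma=\sqrt{2\log(4K/\delta)/M}$. Take the largest $L$ with $(2L+1)C_1L^52^L\le K$, where $C_1$ is the constant of Proposition 3.6. Perform one run for each $D\in\{1,2,4,\dots,T^2\}$, and interrupt it after $C_1L^5T$ readings. Return the candidate of smallest score. If $L<10$ or there is no candidate, return the response to the zero price.

### 3.2 Convergence properties of the algorithm

**Theorem 3.3.** *In the setting of Section 2, let $K\ge2$, $M\ge1$ and $\delta\in(0,1)$. QN-MFC uses at most $K$ days. With probability at least $1-\delta$, for every policy $\pi$,*

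$$f(y(\hat\pi))\le f(y(\pi))+C\log^{11}(K)\,\frac{1+\Gamma(\pi,\pi^0)}{K^{3/2}}+C\log^4(K)\sqrt{\frac{\log(4K/\delta)}{MK}}.$$

*Proof.* The loss varies by at most $1$ on $\mathcal Y$, and $T\ge K/(C\log^6K)$. We may therefore assume that $L\ge10$ and $\Gamma(\pi,\pi^0)\le T^2$.

We use Pinelis's inequality [21, Theorem 3.5]. If a Hilbert-valued martingale starts at zero and has increments bounded by $b_1,b_2,\dots$, its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2\sum b_i^2))$.

Each device contributes a centered term of norm at most $1/M$ to the error of a reading. Let $e_t=\hat y_t-\nabla g(\vartheta_t)$, and note that $c_t$ and $u_t$ are chosen before this reading. Take a union bound over at most $2K$ events. With probability at least $1-\delta$, every reading has error at most $\sigma$, and after every completed step of every run,

$$\Big\|\sum_{i\le t}c_ie_i\Big\|\le\sigma\sqrt T,\qquad\sum_{i\le t}c_i\langle e_i,u_i\rangle\mathbf 1_{\|u_i\|\le2}\le2\sigma\sqrt T.\tag{2}$$

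We work on this event from now on, including in Appendix B. By (2), the loss of each candidate is at most its score. It remains to find one small score. We use three facts, proved in Appendix B.

**Proposition 3.4.** *Every completed step ends with $\|R_j(\vartheta,\omega)\|\le\lambda_jr/4$ and $\|u\|\le2$.*

Let $J_t$ count the steps $i\le t$ with $c_i<1$. Define

$$\mathcal D_t=\sum_{i\le t}c_i\Delta(\theta_i,\vartheta_i)+q\sum\Delta(\theta_{\rm in},\theta_{\rm out}).$$

Here $\theta_i$ is the input price of step $i$. The second sum runs over the calls of Run whose last step is at most $t$, with their input and output prices.

**Proposition 3.5.** *If $\Gamma(\pi,\pi^0)\le D$, then after every completed step $t$,*

$$\mathcal D_t+\frac{32D}TJ_t+\eta\,\Omega_t\big(U_t-f(y(\pi))\big)\le12D.$$

**Proposition 3.6.** *There is an absolute integer $C_1$ with the following property. If a run has completed $t<T$ steps and $\mathcal D_t\le12D$, then it completes step $t+1$ within its budget of $C_1L^5T$ readings.*

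Consider the run in which $D$ is the least power of two that is at least $\max\{1,\Gamma(\pi,\pi^0)\}$. Let $t$ be its number of completed steps. Since $\mathcal D_0=0$, we have $t\ge1$.

If $U_t\le f(y(\pi))$, we are done. Otherwise Proposition 3.5 gives $\mathcal D_t\le12D$, so $t=T$ by Proposition 3.6. It also gives $J_T\le3T/8$, hence $\Omega_T\ge T/2$. Therefore

$$U_T-f(y(\pi))\le\frac{24D}{\eta T}=\frac{192D}{rT^{3/2}}\le C\Big(\frac{L^2D}{T^{3/2}}+\frac{L\sigma}{\sqrt T}\Big).$$

Substituting the bounds on $D$ and $T$ and the value of $\sigma$ concludes the proof. ∎

### 3.3 A matching lower bound

**Theorem 3.7.** *Let $K,M\ge1$. For every randomized price protocol there is a tracking instance with two actions, uniform $\pi^0$ and horizon at most $400K$, such that:*

- *the target equals $y(\pi^*)$ for a policy with $\Gamma(\pi^*,\pi^0)\le\log2$;*
- *with probability at least $1/3$,*

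$$\|y(\hat\pi)-\gamma\|\ge\frac1C\Big(\frac1{K^{3/2}\sqrt{\log(2MK)}}+\frac1{\sqrt{MK}}\Big).$$

The proof is in Appendix C. Prices may be arbitrarily large, and the protocol may exploit information carried by the noise itself. The instance for the first term has a continuum of device types and consumption levels in $[0,1]$. The theorem thus concerns the class of models of Section 2, and not the particular thermal dynamics of [1].

## 4 Water heater application

The original objective of [1] is the cost of the finite fleet. Under a mixed policy $\hat\pi$, its value per time step is

$$\mathbb E\Big\|\frac1M\sum_{i=1}^MY^i-\gamma\Big\|^2=\|y(\hat\pi)-\gamma\|^2+\frac1M\mathbb E\|Y-y(\hat\pi)\|^2.\tag{3}$$

The last term is at most $1/(2M)$. Theorems 3.3 and 3.7 therefore give the time needed to reach this order of magnitude.

**Corollary 4.1.** *If $\gamma=y(\pi^*)$, then $\tilde O\big((1+\Gamma(\pi^*,\pi^0))^{2/3}M^{1/3}\big)$ days suffice to make (3) at most $2/M$ with probability $3/4$. Any price protocol with this guarantee for all horizons and all feasible instances with $\Gamma(\pi^*,\pi^0)\le\log2$ needs at least $(M/\log 2M)^{1/3}/C$ days.*

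The guarantee of [5, 6] requires order $M^{1/2}$ days for the same task.

**Choice of the reference policy.** The uniform policy always gives $\Gamma\le N\log|\mathcal A|$. In [1], starting near the nominal thermostat rule is observed to reduce switching. It can also improve our bound. Suppose that $N\ge2$, that there are two actions, and that $\pi^0$ follows the nominal rule with probability $1-1/N$. If $\pi^*$ overrides this rule $s$ times a day on average, then

$$\Gamma(\pi^*,\pi^0)\le-\sum_n\mathbb E^{\pi^*}\log\pi_n^0(a_n|x_n)\le s\log N+2.$$

For such targets, the number of days grows only polylogarithmically with the number of time steps.

**Different devices.** Theorem 3.3 also holds for a fixed fleet of independent devices with different models. Apply it to the process whose initial state contains a uniformly drawn device index. A reading error is still a sum of $M$ independent centered terms of norm at most $1/M$, which is all that the proof uses.

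## 5 Future work

We have not determined the optimal dependence on $\Gamma$, nor the optimal rate for a fixed horizon. Other open questions are whether a single price can replace the final mixture, and whether the rate survives when a device's state carries over from one day to the next.

## References

[1] B. Marin Moreno, M. Brégère, P. Gaillard, N. Oudjane. Reimagining demand-side management with mean field learning. arXiv:2302.08190, 2023.

[2] L. Gan, U. Topcu, S. Low. Optimal decentralized protocol for electric vehicle charging. *IEEE Trans. Power Systems*, 2013.

[3] N. Cammardella, A. Bušić, Y. Ji, S. Meyn. Kullback-Leibler-quadratic optimal control of flexible power demand. *CDC*, 2019.

[4] B. Marin Moreno, M. Brégère, P. Gaillard, N. Oudjane. Efficient model-based concave utility reinforcement learning through greedy mirror descent. arXiv:2311.18346, 2023.

[5] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

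[6] Y. Chen, G. Lan, Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*, 2014.

[7] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[8] I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[9] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*, 2025.

[10] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

[11] R. Monteiro, B. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 2010.

[12] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

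[13] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. *NeurIPS*, 2022.

[14] R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. *NeurIPS*, 2023.

[15] S. Sra. Positive definite matrices and the S-divergence. *Proc. AMS*, 2016.

[16] R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

[17] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[18] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[19] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[20] X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.

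[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

## A Missing proofs: the soft value

### A.1 Proof of Proposition 3.1

(a) We have $\log(\pi_n^\theta/\pi_n^0)=Q_n-V_n$. The expectation of $\sum_n(Q_n-V_n)$ under $\pi$ telescopes to $\langle\theta,y(\pi)\rangle-g(\theta)$.

(b) By backward induction, the derivatives of $Q_n$ and $V_n$ in $\theta$ are bounded uniformly in the state, so we may differentiate under the integrals. Let primes denote derivatives in a fixed direction. Put $\xi=Q_n'-V_n'$, and let $\mathbb E_a$ be the average over $a\sim\pi^\theta_n(\cdot|x)$. Then $\mathbb E_a\xi=0$ and

$$V_n'=\mathbb E_aQ_n',\qquad V_n''=\mathbb E_a[Q_n''+\xi^2],\qquad V_n'''=\mathbb E_a[Q_n'''+3\xi Q_n''+\xi^3].$$

The first recursion shows that $\nabla Q_n$ and $\nabla V_n$ are the conditional expectations of $\sum_{i\ge n}\varphi_i$ given $(x_n,a_n)$ and given $x_n$, respectively.

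Next, $Q_n''$ and $Q_n'''$ are the conditional expectations of $V_{n+1}''$ and $V_{n+1}'''$. The other two recursions are therefore those of the conditional second and third moments of the sum of the martingale differences $\xi$ from time $n$ on. Polarization gives (b), and convexity follows.

(c) The $n$-th term of $Z$ is

$$\xi_n=\mathbb E[Y|x_1,a_1,\dots,x_n,a_n]-\mathbb E[Y|x_1,a_1,\dots,x_n].$$

These are some of the increments of the Doob martingale of $Y$, and $\|\xi_n\|\le1$. A random vector in a set of diameter $1$ has total variance at most $1/2$. Hence $\mathbb E[\sum_{n>\nu}\|\xi_n\|^2\mid\mathcal F_\nu]\le1/2$ for every stopping time $\nu$. Taking $\nu=0$ bounds the trace.

By Doob's inequality, the partial sums move by at least $1$ after time $\nu$ with conditional probability at most $1/2$. When they first do so, they have moved by at most $2$. The event $\|Z\|\ge2j$ requires $j$ successive such moves. ∎

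### A.2 Proof of Proposition 3.2

Let $\Lambda=20L$. Proposition 3.1(c) gives

$$\mathbb E\big[\|Z\|^4\mathbf 1_{\|Z\|>\Lambda}\big]\le\sum_{j\ge10L}(2j+2)^42^{-j}\le T^{-4}.$$

Put $s=\theta'-\theta$, and let dots denote derivatives along $\theta+ts$. Then $\dot A=\mathbb E[\langle Z,s\rangle ZZ^\top]$.

(a) Splitting according to whether $\|Z\|\le\Lambda$ gives

$$|w^\top\dot Aw|\le\|s\|\big(\Lambda\|w\|_H^2+T^{-4}\|w\|^2\big)\le\Lambda\|s\|\,\|w\|_A^2.$$

Integrate this differential inequality.

(b) Apply $(\sqrt{h+\beta}-\sqrt\beta)^2\le h$ to the eigenvalues of $H$.

(c) Work in an orthonormal basis in which $B=\operatorname{diag}(b_i)$ at the current point. The equation $\dot BB+B\dot B=\dot A$ gives

$$\dot B_{ij}=\frac{\mathbb E[\langle Z,s\rangle Z_iZ_j]}{b_i+b_j}.$$

The variables $Z_i/b_i$ are orthogonal in $L^2$ and have norm at most $1$. Bessel's inequality in the index $i$ yields

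$$\|\dot B\|_F^2\le\sum_j\mathbb E[\langle Z,s\rangle^2Z_j^2]\le\Lambda^2\|s\|_H^2+T^{-4}\|s\|^2.$$

By Cauchy–Schwarz,

$$\|B(\theta')-B(\theta)\|_F^2\le\log(1+T^4)\int_0^1(t+T^{-4})\|\dot B\|_F^2\,dt.$$

To conclude, use $\int_0^1t\|s\|^2_{H(\theta+ts)}dt=\Delta(\theta,\theta')$, $H\preceq I$ and $\|s\|^2\le T^3$. ∎

## B Missing proofs: the algorithm and its convergence rate

### B.1 Tests and repairs

Fix a step and a level $j$, and write $P=P_j$ and $A=H+\lambda_jI$. Call a matrix *local* if it is the average of $A$ over a segment, possibly a point, in the ball of center $z$ and radius $4\ell r$. Since $20L\cdot8\ell r\le1/2$, Proposition 3.2(a) shows that any two local matrices are within a factor $2$ of each other in the semidefinite order.

For positive definite matrices, define

$$\Phi(P,\tilde A)=\log\det\frac{P+\tilde A}2-\frac12\log\det P-\frac12\log\det\tilde A.$$

This quantity is nonnegative by concavity of $\log\det$. It is unchanged when both arguments are inverted.

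**Lemma B.1.**

(i) *A test never stops the run. If $\mathrm{Test}(w)$ passes, then $4\varepsilon\|w\|_{\tilde P}^2\le\|w\|_{\bar A}^2\le\|w\|_{\tilde P}^2$ for every local $\bar A$.*

(ii) *If $\tilde A$ has spectrum in $I_j$ and is within a factor $4$ of a local matrix, then each repair decreases $\Phi(P,\tilde A)$ by at least $1$.*

(iii) *If $P,\tilde A,\tilde A'$ have spectra in $I_j$, then $|\Phi(P,\tilde A)-\Phi(P,\tilde A')|\le CL\operatorname{rank}(\tilde A-\tilde A')$.*

*Proof.* In a test, $b=A_ss+e$ with $A_s$ local and $\|e\|\le2\sigma\le\lambda_jr/10$. Thus $\|e\|_{A_s^{-1}}\le\|s\|_{A_s}/10$, which gives

$$0.9\|s\|_{A_s}^2\le\alpha\le1.1\|s\|_{A_s}^2,\qquad\|b\|_{A_s^{-1}}^2\le1.35\alpha.$$

In particular $\alpha>0$, and $\alpha/3\le\|s\|^2_{\bar A}\le3\alpha$ for every local $\bar A$. This proves (i).

For (ii), note that $\tilde A$ is within a factor $8$ of $A_s$. In a repair of the first kind, $\|b\|_{P^{-1}}^2\ge\alpha^2/\|s\|_P^2\ge\kappa\alpha$. By the matrix determinant lemma, $\Phi$ changes by

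$$\log\Big(1+\frac{\|b\|^2_{(P+\tilde A)^{-1}}}\alpha\Big)-\frac12\log\Big(1+\frac{\|b\|^2_{P^{-1}}}\alpha\Big)\le\log12-\frac12\log\kappa\le-1.$$

For the second kind, invert both matrices and use $\|s\|_{\tilde A}^2\le9\alpha$ and $\|s\|_P^2\ge\kappa\alpha$.

It remains to check the clipping. When an eigenvalue $p\le\lambda_j/4$ of $P$ is raised, the derivative of $\Phi$ is at most $1/(p+\lambda_j/4)-1/(2p)\le0$. The upper end follows by inversion. So clipping does not increase $\Phi$.

For (iii), suppose that two matrices with spectra in $I_j$ differ by rank $k$. At most $k$ of their generalized eigenvalues differ from $1$, and all lie in $[1/(8T),8T]$. Their log-determinants thus differ by at most $k\log(8T)$. Apply this to $\tilde A,\tilde A'$ and to $(P+\tilde A)/2,(P+\tilde A')/2$. ∎

### B.2 Proof of Proposition 3.4

Since $\partial f^*$ is monotone, any two admissible pairs satisfy

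$$\langle\omega-\omega',\vartheta-\vartheta'\rangle\le0.\tag{4}$$

**Lemma B.2.** *Suppose that $\|\vartheta^0-z\|\le r$ and $\|R_j(\vartheta^0,\omega^0)\|\le\frac32\lambda_jr$. If $\mathrm{Solve}_j$ returns, its output satisfies $\|R_j\|\le\lambda_jr/4$.*

*Proof.* Consider the last attempt, in which $P$ is constant and all tests pass. Put

$$\mu_i=\|\hat R^i\|_{W_i},\qquad\nu_i=(1+\tau_i\lambda_j)^{-1/2}.$$

The sequence $\nu_i$ is increasing, $\nu_0\le1/100$, and $W_i\preceq\nu_i^2I$. We prove by induction that

$$\mu_i\le2\lambda_jr\nu_0+9i\sigma\nu_i,\qquad\|\vartheta^i-z\|\le(3i+1)r.\tag{5}$$

The case $i=0$ is clear. For $i\ge1$, write $\tau=\tau_i$, $W=W_i$, $s=\vartheta^i-\vartheta^{i-1}$ and $\psi=\omega^{i-1}-\omega^i$. We use the following relations between commuting matrices:

$$\tau W\tilde PW\preceq W,\qquad W\preceq(1+\varepsilon)W_{i-1},\qquad W-W_{i-1}\preceq\varepsilon\tau W\tilde PW.\tag{6}$$

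*The move is short.* We have $\hat R^{i-1}=R'-\psi$ and $s=-\tau WR'$. Also $\langle\psi,s\rangle\ge0$ by (4). Hence

$$\|R'\|_W^2+\|\psi\|_W^2\le\|\hat R^{i-1}\|_W^2.\tag{7}$$

By (1), $9\ell\sigma\le\lambda_jr/14$. Since $\tau\nu_i^2\le1/\lambda_j$, we obtain

$$\|s\|\le\tau\nu_i\|R'\|_W\le\tau\nu_i\sqrt{1+\varepsilon}\,\mu_{i-1}\le3r.$$

This proves the second part of (5). Consequently $\hat R^i=R'+\bar As+e$, where $\bar A$ is local and $\|e\|_W\le\sigma':=2\sigma\nu_i$. Put $h=\|s\|_{\bar A}/\sqrt\tau$.

*The first test bounds the cost of changing the norm.* By (6),

$$\|\hat R^{i-1}\|_W^2\le\mu_{i-1}^2+\varepsilon\tau\|W(R'-\psi)\|_{\tilde P}^2\le\mu_{i-1}^2+\frac{2\varepsilon}\tau\|s\|_{\tilde P}^2+2\varepsilon\|\psi\|_W^2.$$

Combining this with (7) and Lemma B.1(i) gives $\|R'\|_W^2\le\mu_{i-1}^2+h^2/2$.

*The second test prevents overshooting.* Its direction is $w=W(\bar As+e)$. By Lemma B.1(i) and (6),

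$$\|w\|_{\bar A}\le\|w\|_{\tilde P}\le\|\bar As+e\|_W/\sqrt\tau.$$

Therefore

$$\|\bar As+e\|_W^2=\langle w,\bar As\rangle+\langle w,e\rangle\le\|\bar As+e\|_W\,(h+\sigma'),$$

and so $\|\bar As\|_W\le h+2\sigma'$.

*Conclusion.* Since $\langle WR',\bar As\rangle=-h^2$,

$$\|R'+\bar As\|_W^2\le\mu_{i-1}^2+\frac{h^2}2-2h^2+(h+2\sigma')^2\le\mu_{i-1}^2+12\sigma'^2.$$

Thus $\mu_i\le\mu_{i-1}+(\sqrt{12}+1)\sigma'\le\mu_{i-1}+9\sigma\nu_i$, which proves (5).

The choice of $\ell$ ensures that $\tau_\ell\tilde P\preceq I$, hence $W_\ell\succeq I/2$. The true final residual has norm at most

$$\sqrt2\,\mu_\ell+\sigma\le\sqrt2\Big(\frac1{50}+\frac1{14}\Big)\lambda_jr+\sigma\le\frac{\lambda_jr}4.\qquad∎$$

We now prove the proposition. At the start of a step, $\|R_L\|\le1\le\lambda_Lr/4$ by (1). If $\|R_{j+1}\|\le\lambda_{j+1}r/4$ and $\|\vartheta-z\|\le r$, then $\|R_j\|\le\frac32\lambda_jr$. So Lemma B.2 applies at every level visited.

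By (4) and the convexity of $g$, the residual $R_j$ is $\lambda_j$-strongly monotone on admissible pairs. The last call of Solve therefore moves $\vartheta$ by at most $7r/4$. Hence $\|\vartheta-z\|\le3r$, and $\|u\|\le1+3r/\eta=1+24/\sqrt T\le2$. ∎

### B.3 Proof of Proposition 3.5

For a vector $u^\star$ in the unit ball, define

$$\mathcal E(\theta,v)=\Gamma(\pi,\pi^\theta)+\frac D2\|v-u^\star\|^2.$$

This function is nonnegative, and $\mathcal E(0,0)\le3D/2$. By Proposition 3.1(a), its first term is $g$ plus an affine function.

*One step.* Let $(\theta^+,v^+)$ be the output of a step, and put $y=\nabla g(\vartheta)$. Since $\theta^+=(1-c)\theta+c\vartheta$, convexity gives

$$\Gamma(\pi,\pi^{\theta^+})-\Gamma(\pi,\pi^\theta)\le-c\eta\langle u,y-y(\pi)\rangle-c\Delta(\theta,\vartheta).$$

We have $v-u=(\vartheta-z)/\eta$ and $c\eta/D=1/(\lambda_j\eta)$. Put $e=\hat y-y$. Removing the projection and expanding the square shows that the second term of $\mathcal E$ increases by at most

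$$c\eta\langle\hat y-\omega,u-u^\star\rangle+\frac\lambda{2\lambda_j^2}\|R_j(\vartheta,\omega)+e\|^2-\frac\lambda2\|\vartheta-z\|^2.$$

By Proposition 3.4, the middle term is at most $\lambda r^2/8=8D/T$. If $c<1$, then $\|\vartheta-z\|>r$, so the last term is at most $-32D/T$. Admissibility gives $\langle u,y(\pi)-\omega\rangle\le f(y(\pi))-f(\omega)$. The increase $\delta_i$ of $\mathcal E$ in step $i$ therefore satisfies

$$\delta_i\le c_i\eta\big[\langle e_i,u_i\rangle+f(y(\pi))-f(\omega_i)-\langle u^\star,\hat y_i-\omega_i\rangle\big]-c_i\Delta(\theta_i,\vartheta_i)+\frac{8D}T-\frac{32D}T\mathbf 1_{c_i<1}.\tag{8}$$

*The recursion.* In a call of Run, $\theta_{\rm out}=q\theta_{\rm in}+(1-q)\theta'$. Hence

$$qg(\theta_{\rm in})+(1-q)g(\theta')-g(\theta_{\rm out})=q\Delta(\theta_{\rm in},\theta_{\rm out})+(1-q)\Delta(\theta',\theta_{\rm out}).$$

It follows that

$$\mathcal E(S_{\rm out})-\mathcal E(S_{\rm in})\le(1-q)\big(\mathcal E(S')-\mathcal E(S_{\rm in})\big)-q\Delta(\theta_{\rm in},\theta_{\rm out}).$$

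For the analysis, replace all steps after the $t$-th by the identity map. This leaves $\mathcal D_t$ unchanged. Unroll the last inequality over the tree of calls. Every step receives the same weight $(1-q)^{L+1}\ge1/2$, and every term $q\Delta$ receives at least this weight. Since $\mathcal E\ge0$ and $\mathcal E(0,0)\le3D/2$, we get

$$q\sum\Delta(\theta_{\rm in},\theta_{\rm out})\le3D+\sum_{i\le t}\delta_i.\tag{9}$$

*Choice of $u^\star$.* Inequalities (8) and (9) hold for all $u^\star$ at once. Let $\bar\omega=\sum_{i\le t}c_i\omega_i/\Omega_t$, and choose $u^\star$ with $\langle u^\star,\tilde y_t-\bar\omega\rangle=\|\tilde y_t-\bar\omega\|$. Since $f$ is convex and $1$-Lipschitz,

$$\sum_{i\le t}c_i\big[f(\omega_i)+\langle u^\star,\hat y_i-\omega_i\rangle\big]\ge\Omega_tf(\tilde y_t).$$

Insert (8) in (9), and use (2) and the definition of $U_t$. The left side of Proposition 3.5 is at most $11D+3\eta\sigma\sqrt T$. Finally, $\eta\sigma\sqrt T=rT\sigma/8\le D/16$. ∎

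### B.4 Proof of Proposition 3.6

We bound the number of readings taken up to any moment of step $t+1$. Fix a level $j$, and put $A=H+\lambda_jI$ and $B=A^{1/2}$. In this proof only, $\vartheta_{t+1}$ denotes the center $z$ of step $t+1$. Then $A(\vartheta_i)$ is local for step $i$, for every $i\le t+1$.

*A decomposition.* In the tree of calls, a first child has the same input as its parent, and a second child starts from the output of the first. For every $i\le t+1$ we therefore have

$$B(\vartheta_i)=\sqrt{\lambda_j}I+\big[B(0)-\sqrt{\lambda_j}I\big]+\sum\big[B(\theta_{\rm out})-B(\theta_{\rm in})\big]+\big[B(\vartheta_i)-B(\theta_i)\big].\tag{10}$$

The sum runs over the first children whose sibling contains step $i$. All of them end by step $t$. There are at most $L+2$ brackets in (10), and each bracket is used during an interval of steps.

In each bracket $E$, set to zero the eigenvalues of modulus at most $\sqrt{\lambda_j}/(2L+4)$. The truncated bracket has rank at most $CL^2\|E\|_F^2/\lambda_j$. Call $\tilde B_i$ the resulting right side of (10), and put $\tilde A_i=\tilde B_i^2$.

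The operator norm of $\tilde B_i-B(\vartheta_i)$ is at most $\sqrt{\lambda_j}/2$. Hence

$$\tfrac14A(\vartheta_i)\preceq\tilde A_i\preceq\tfrac94A(\vartheta_i).$$

In particular $\tilde A_i$ has spectrum in $I_j$, and Lemma B.1(ii) applies to it throughout step $i$.

*The total rank.* Consider only the steps that visit level $j$. If such a step is complete, then $c_i\ge2^{-j}$, so $1/\lambda_j\le c_i/\lambda$.

Each step moves the price by at most $2\eta$, so all prices in (10) have norm at most $2\eta T\le T^{3/2}/2$. Apply Proposition 3.2(b) to the first bracket and to the last bracket of step $t+1$. Apply Proposition 3.2(c) to the other brackets, of which there are at most $3T$. The ranks of all the truncated brackets in use add up to at most

$$\frac{CL^2}\lambda\Big(1+L^3\Big(\frac{\mathcal D_t}q+3\Big)\Big)\le\frac{CL^6D}\lambda\le CL^6r^2T\le CL^2T.$$

*The number of repairs.* Follow $\Phi(P_j,\tilde A_i)$ along these steps, starting from $\Phi(\lambda_jI,\lambda_jI)=0$. Each bracket enters once and leaves at most once. Moreover,

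$$\operatorname{rank}(\tilde B^2-\tilde B'^2)\le2\operatorname{rank}(\tilde B-\tilde B').$$

By Lemma B.1(iii), the changes of $\tilde A_i$ increase $\Phi$ by at most $CL^3T$ in total. Each repair decreases $\Phi$ by at least $1$, and $\Phi\ge0$. So there are at most $CL^3T$ repairs at level $j$.

Over all levels, Solve makes at most $CL^4T+LT$ attempts. Each uses at most $5\ell+1$ readings, and each step takes one further reading. The total is less than $C_1L^5T$ for a large enough $C_1$. The budget therefore cannot be exhausted before step $t+1$ ends. ∎

## C Missing proofs: the lower bound

We prove the two terms of Theorem 3.7 separately. The theorem follows by choosing the instance that gives the larger one.

### C.1 The statistical term

Take $N=1$, $x_1\sim\mathrm{Bernoulli}(p)$, $a_1\in\{0,1\}$, consumption $x_1a_1$ and target $1/4$. Let $p=\frac12\pm\epsilon$ with $\epsilon=1/(12\sqrt{MK})$. Both instances are feasible, and every policy has $\Gamma\le\log2$.

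Responses do not depend on $p$. The output of the protocol thus determines a number $s=\hat\pi(1|1)$, and its error is $|ps-1/4|$. This error cannot be below $\epsilon/4$ for both values of $p$. Indeed, subtraction would give $s<1/4$, and then the error would exceed $1/16$.

The whole interaction can be simulated from $MK$ samples of $\mathrm{Bernoulli}(p)$. Their two laws have relative entropy at most $16MK\epsilon^2=1/9$, hence total variation distance at most $1/4$. In one of the two instances, the error is at least $\epsilon/4$ with probability at least $3/8$. ∎

### C.2 The term in $K^{-3/2}$

**The instance.** Let $N=400K$ and $m\in\{N-1,N\}$. Let $G$ be an $N\times m$ standard Gaussian matrix, drawn once. Define

$$\epsilon_0=\frac{10^{-12}}{MN^3},\qquad b_*=2\sqrt{\log(2N/\epsilon_0)},\qquad\beta=\frac1{2b_*N}.$$

Note that $b_*\le C\sqrt{\log(2MK)}$.

The initial state of a device is a type $\zeta\sim\mathcal N(0,I_m)$. Call it *regular* if $\|G\zeta\|_\infty\le b_*\sqrt N$. The device chooses a sign $a=a_1\in\{\pm1\}$, which is stored in its state. Later actions have no effect. At time $n$ it consumes

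$$\frac12+\frac{a\,(G\zeta)_n}{2b_*\sqrt N}$$

if its type is regular, and $1/2$ otherwise. Let $y_0$ be the profile of constant consumption $1/2$. Then $Y=y_0+\beta aG\zeta\,\mathbf 1_{\rm reg}$. The target is $\gamma=y_0+\beta\mathbf e_1/100$.

We first study the *untruncated* model, in which the indicator is removed. The protocol is extended arbitrarily to readings outside $\mathcal Y$. In this model,

$$\mathbb P(a\,|\,\zeta)\propto\exp\big(a\beta\langle G^\top\theta,\zeta\rangle\big).$$

By Gaussian symmetry, $y(\pi^\theta)-y_0$ is a multiple of $GG^\top\theta$.

**Lemma C.1.** *In the untruncated model, consider the joint law of the prices, the readings and the vectors $GG^\top\theta^k$. Its versions for $m=N$ and $m=N-1$ are within total variation distance $1/20$.*

*Proof.* We reveal $G$ gradually. After $k$ days we maintain:

- orthonormal vectors $u_1,\dots,u_k\in\mathbb R^N$, whose span $\mathcal U$ contains the past prices;
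- orthonormal vectors $v_1,\dots,v_{2k}\in\mathbb R^m$, whose span $\mathcal V$ contains $G^\top\mathcal U$.

The *record* consists of the protocol's random seed, the prices, the readings, the $u_i$ and the $Gv_i$. It does not contain the $v_i$. Our invariant is that, given the record and the $v_i$, the restriction of $G$ to $\mathcal V^\perp$ is a standard Gaussian map into $\mathcal U^\perp$.

Let $\theta$ be the next price. Choose $u_{k+1}$ from the record so that the enlarged $\mathcal U$ contains $\theta$. The component of $G^\top u_{k+1}$ in $\mathcal V^\perp$ is standard Gaussian. Write it as $\rho\,v_{2k+1}$, with $\rho^2\sim\chi^2_{m-2k}$. Then $Gv_{2k+1}$ is $\rho\,u_{k+1}$ plus an independent standard Gaussian vector of the new $\mathcal U^\perp$. We now have

$$G^\top\theta=\sum_{i\le2k+1}\langle Gv_i,\theta\rangle v_i,$$

so the record determines $GG^\top\theta$.

The reading is $y_0+\beta G\bar\zeta$, where $\bar\zeta$ is the average of $a\zeta$ over the devices. The signs depend on the types only through their coordinates along $v_1,\dots,v_{2k+1}$. The law of these coordinates of $\bar\zeta$ is determined by the record.

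The remaining component of $\bar\zeta$ is an independent Gaussian vector of covariance $I/M$. Write it as $M^{-1/2}\rho'v_{2k+2}$, with $\rho'^2\sim\chi^2_{m-2k-1}$. Then $Gv_{2k+2}$ is an independent standard Gaussian vector of $\mathcal U^\perp$. These variables determine the reading, and the invariant is preserved.

The record is thus generated from independent variables $\chi^2_m,\dots,\chi^2_{m-2K+1}$ by a random mechanism that does not depend on $m$. The relative entropy between $\chi_i^2$ and $\chi_{i-1}^2$ is the Bregman divergence of the log-gamma function between $i/2$ and $(i-1)/2$. This function has second derivative at most $2/x$ for $x\ge1$. Each relative entropy is therefore at most $1/(2(i-1))\le1/N$.

The total is at most $2K/N=1/200$, and Pinsker's inequality concludes. ∎

**End of the proof.** Let $\varrho$ be the distance from $\mathbf e_1$ to the span of the vectors $GG^\top\theta^k$.

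If $m=N-1$, then $\varrho\ge|w_1|$, where $w$ is a uniformly distributed unit normal to the range of $G$. The density of $w_1$ is at most $\sqrt{N/(2\pi)}$. So $\varrho\ge1/(10\sqrt N)$ with probability at least $0.92$. By Lemma C.1, the same event has probability at least $0.87$ when $m=N$.

Take $m=N$ from now on. Call $G$ *good* if all its rows have squared norm at most $2N$ and $\|G^{-1}\mathbf e_1\|\le50$. The first condition fails with probability at most $Ne^{-N/8}$. For the second, $1/\|G^{-1}\mathbf e_1\|$ is the distance from the first row to the span of the others, so it has the law of $|\mathcal N(0,1)|$. Hence $G$ is good with probability at least $0.98$.

For a good $G$, a type is irregular with probability at most $2Ne^{-b_*^2/4}=\epsilon_0$. This has three consequences.

1. *The target is feasible.* As the policy varies, the vectors $\mathbb E[a\zeta\mathbf 1_{\rm reg}]$ form a convex set. Its support function is at least $\sqrt{2/\pi}-\sqrt{\epsilon_0}>0.7$ on the unit sphere, so it contains $G^{-1}\mathbf e_1/100$. Only the first action needs to differ from uniform, so $\Gamma(\pi^*,\pi^0)\le\log2$.

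2. *The two models rarely differ.* The true and untruncated interactions can be coupled so that they coincide with probability at least $1-MK\epsilon_0$.

3. *Their mean profiles are close.* For any price, they differ by at most $\beta\|G\|_F\sqrt{\epsilon_0}\le2\cdot10^{-6}\beta/\sqrt N$.

With probability at least $0.8$, the matrix $G$ is therefore good and the output in the true model satisfies

$$\|y(\hat\pi)-\gamma\|\ge\frac{\beta\varrho}{100}-\frac{2\cdot10^{-6}\beta}{\sqrt N}\ge\frac1{4000\,b_*N^{3/2}}.$$

By averaging, some fixed good $G$ gives this inequality with probability at least $0.8$. Since $N=400K$ and $b_*\le C\sqrt{\log(2MK)}$, this is the required bound. ∎
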